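\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\C}{\mathbb C}
\newcommand{\W}{\overline W_1}
\newcommand{\T}{\mathfrak T}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\Keyl}{\mathrm{Keyl}}
\newcommand{\PGM}{\mathrm{PGM}}
\newcommand{\WSHS}{\mathrm{WSHS}}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}

\title{A polynomial separation between tomography protocols\\ in Wasserstein distance}
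\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Keyl's protocol and the Hilbert--Schmidt pretty good measurement (PGM) both learn a $d$-dimensional state in trace distance from an optimal number of copies. Grootveld, Maloney, Pollack and Wu separated them in the normalized quantum Wasserstein distance. Their gap is a factor $\eps\log d/32$ at accuracy $\eps$, at the maximally mixed state, and for failure probabilities smaller than $d^{-4d^2}$. We prove a gap that is polynomial in $d$, holds at constant failure probability, and compares the worst-case sample complexities. For fixed $\eps<1/2$ the PGM needs $\Theta(d^2)$ copies, whereas Keyl's protocol learns every state from $d^{2-2\eps^2/\log 2+O(\eps^3)+o(1)}$ copies. No covariant protocol improves the coefficient $2/\log2$. We also settle the comparison at the maximally mixed state for fixed small $\eps$ and large $d$: the gap there is at most of order $\eps\log d$, and it sets in when $\log(1/\delta)$ is of order $\eps d^2$. The main tool is a pair of finite-sample deviation bounds for Keyl's estimator that remain effective far below $d^2$ copies.
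\end{abstract}

\tableofcontents

\section{Introduction}

A tomography protocol $\T$ measures $n$ copies of an unknown state $\rho$ on $\C^d$ and returns a state $\sigma$. Its sample complexity is the least $n$ for which the error is below $\eps$ with probability at least $1-\delta$. When error means trace distance, several quite different protocols attain the optimal order $d^2/\eps^2$ at constant $\delta$. Among them are Keyl's protocol \cite{Keyl,OW} and the pretty good measurement (PGM) for the Hilbert--Schmidt prior \cite{PSTW}.

Other losses can tell these protocols apart. Let $d=2^m$. The quantum Wasserstein norm of order one \cite{DMTL} of a traceless Hermitian operator on $m$ qubits is
\begin{equation}\label{eq:W1}
\|X\|_{W_1}=\frac12\min\Big\{\sum_{i=1}^m\|X_i\|_1:\ X=\sum_{i=1}^m X_i,\ X_i=X_i^\dagger,\ \Tr_iX_i=0\Big\},
\end{equation}
and $\W(\sigma,\rho)=\|\sigma-\rho\|_{W_1}/m$ takes values in $[0,1]$. We write $N_\T(\rho,\eps,\delta)$ for the sample complexity in $\W$ at the state $\rho$, and $N^\star_\T(\eps,\delta)$ for the number of copies needed to succeed on every state (Definition~\ref{def:sample}). Throughout, $\tau=I/d$ and $L=\log(1/\delta)$.

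Grootveld, Maloney, Pollack and Wu \cite[Theorem~1.2]{GMPW} proved that, for $0<\eps\le1/16$,
\begin{equation}\label{eq:old}
L\ge4d^2\log\frac{2d}{\eps}\qquad\Longrightarrow\qquad
\frac{N_{\PGM}(\tau,\eps,\delta)}{N_{\Keyl}(\tau,\eps,\delta)}\ge\frac{\eps\log d}{32}.
\end{equation}
This gap is logarithmic in the dimension, concerns one state, and comes from extremely rare outcomes. It leaves the following question open.
\begin{itemize}
\item[]\textit{Do the two protocols differ when they must learn an arbitrary state with constant success probability, and if so, by how much?}
\end{itemize}

We show that they differ by a power of $d$, and we find the power to leading order in $\eps$. For $0<\eps<1/2$ define $\theta_-(\eps)$ and $\theta_+(\eps)$ by
\begin{equation}\label{eq:theta}
g(\theta):=\sqrt{\frac{\theta\log2}{2}}+\frac{3\theta}{4},\qquad
g(\theta_-(\eps))=\eps,\qquad
\theta_+(\eps):=1-h_2\big(\tfrac12-\eps\big),
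\end{equation}
where $h_2$ is the binary entropy in bits. Both numbers are positive, and
\[
\theta_\pm(\eps)=\frac{2\eps^2}{\log2}+O(\eps^3).
\]
Our results also cover the version of the PGM that adapts the rank of its prior to the outcome of weak Schur sampling. Following \cite{GMPW}, we call it WSHS.

\begin{theorem}[Worst-case sample complexities]\label{thm:worst}
Fix $0<\eps<1/2$, $0<a<\theta_-(\eps)$ and $\theta_+(\eps)<b<1$. There are $c,C,m_0>0$, depending only on $\eps,a,b$, such that for all $m\ge m_0$ and $0<\delta\le1/2$:
\begin{enumerate}
\item[(i)] $c\,(d^2+L)\le N^\star_\T(\eps,\delta)\le C\,(d^2+L)$ for $\T\in\{\PGM,\WSHS\}$;
\item[(ii)] $N^\star_{\Keyl}(\eps,\delta)\le C\,(d^{2-a}+L)$;
\item[(iii)] $N^\star_\T(\eps,\delta)\ge c\,(d^{2-b}+L)$ for every covariant protocol $\T$.
\end{enumerate}
\end{theorem}

Thus Keyl's protocol has the best exponent of any covariant protocol, up to $O(\eps^3)$. The ratio $N^\star_{\PGM}/N^\star_{\Keyl}$ tends to infinity exactly when $L=o(d^2)$. At constant confidence we obtain our main result.

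\begin{theorem}[Polynomial separation]\label{thm:sep}
Fix $0<\eps<1/2$ and $0<\delta\le1/2$. As $d=2^m\to\infty$,
\[
d^{\,\theta_-(\eps)-o(1)}\ \le\ \frac{N^\star_{\PGM}(\eps,\delta)}{N^\star_{\Keyl}(\eps,\delta)}\ \le\ d^{\,\theta_+(\eps)+o(1)}.
\]
The lower bound also holds for the ratio of sample complexities at the full-rank state
\begin{equation}\label{eq:hard}
\rho_\gamma=(1-\gamma)\proj{0^m}+\gamma\tau,\qquad\gamma=\tfrac12-\eps .
\end{equation}
Both lower bounds remain valid if the PGM is replaced by WSHS, or by the power-weighted version of either protocol with any fixed weight $\beta>0$.
\end{theorem}

In terms of the number of qubits, the gap in \eqref{eq:old} is linear in $m$, and the gap in Theorem~\ref{thm:sep} is $\exp\{(2\eps^2+O(\eps^3)+o(1))m\}$. For $\eps=0.49$ it eventually exceeds $d^{1/4}$.

It is necessary to leave the maximally mixed state to see such a gap. The next theorem strengthens \eqref{eq:old} in both hypothesis and conclusion, and shows that the result is then sharp up to constants for large $m$.

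\begin{theorem}[The maximally mixed state]\label{thm:tau}
Let $0<\eps\le1/16$ and $0<\delta<1$, and put $\mathcal R=N_{\PGM}(\tau,\eps,\delta)/N_{\Keyl}(\tau,\eps,\delta)$.
\begin{enumerate}
\item[(i)] For every $m\ge1$, if $L\ge8(\eps+d^{-2\eps/3})\,d^2$, then $\mathcal R\ge\eps\log d/14$.
\item[(ii)] There is $m_1(\eps)$ such that for $m\ge m_1(\eps)$ and every $\delta$ we have $\mathcal R\le700\,\eps\log d$. If moreover $L\le\eps d^2/16$, then $\mathcal R\le1$.
\end{enumerate}
\end{theorem}

The hypothesis of \eqref{eq:old} implies that of (i), since $4\log(2d/\eps)>16$.

The polynomial gap comes from the typical error at finite $n$, which a large-deviation rate does not record. The PGM moves the whole state towards $\tau$, with weight $d^2/(n+d^2)$. Keyl's protocol loses only about $d/n$ in any one direction. More precisely, we show that the inequalities
\[
\rho-\frac{d^2}{n}\,\tau\ \le\ \sigma\ \le\ \rho+2\tau
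\]
hold when tested against any fixed observable $0\le A\le I$, up to a sub-Gaussian error of size $n^{-1/2}$. After a few qubits are discarded they hold against all observables at once. Both the missing mass and the excess mass then have nearly maximal entropy, so Marton's inequality makes them cheap to transport. The absolute constant on the right-hand side is what yields the sharp coefficient $2/\log2$.

Section~\ref{sec:prelim} collects background. Section~\ref{sec:tomo} describes the protocols and proves the lower bound for covariant tomography. Section~\ref{sec:keyl} proves the deviation bounds for Keyl's protocol (Theorem~\ref{thm:dev}) and a non-asymptotic Wasserstein guarantee (Theorem~\ref{thm:keyl}). Section~\ref{sec:pgm} treats pretty good measurements. Theorems~\ref{thm:worst}--\ref{thm:tau} are proved in Section~\ref{sec:sep}.

\subsection{Related Work}

The closest work is \cite{GMPW}, which posed the comparison in $\W$ and proved \eqref{eq:old}. We take from it the idea of applying the quantum Marton inequality of \cite{DMTL} to Keyl's estimator. That paper also introduced the power-weighted PGMs and showed that their rate functions converge to Keyl's as $\beta\to\infty$. The same authors proved in \cite{GMPW2} that Keyl's rate function is optimal among consistent covariant protocols. Theorem~\ref{thm:worst} gives a counterpart in which the confidence is fixed and the dimension grows.

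For trace distance, the order $d^2/\eps^2$ is due to O'Donnell and Wright \cite{OW} and Haah et al.\ \cite{HHJWY}. Scharnhorst, Spilecki and Wright \cite{SSW} obtained sharp rank-dependent lower bounds from random projectors, and the overlap estimate in Section~\ref{sec:cov} is in the spirit of their argument. Pelecanos, Spilecki and Wright \cite{PSW} found how to debias Keyl's estimator and computed the second moment of the result. The term $d^2\tau/n$ above is already visible, at the level of expectations, in their correction. The bias of the PGM follows from the pure-state formula of \cite{GPS} through the reduction of \cite{PSTW}. As in \cite{GMPW}, we study the protocols without debiasing, so that every output is a state.

De Palma, Marvian, Trevisan and Lloyd \cite{DMTL} suggested that estimation in $W_1$ could need far fewer copies than estimation in trace distance. This has been confirmed for structured many-body states \cite{RF,ORFW}, and for a weaker, local distance \cite{DKP}. Here the state is arbitrary and the distance is the full norm \eqref{eq:W1}.

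\section{Preliminaries}\label{sec:prelim}

Logarithms are natural unless a base is shown. We write $X_\pm$ for the positive and negative parts of a Hermitian $X$, and $D(\cdot\|\cdot)$ for relative entropy. Haar probability measure on $\mathrm U(d)$ is denoted $dU$.

We use the volume bound for nets: a subset of a ball of radius $R$ in an $N$-dimensional real normed space has a $\xi$-net, made of its own points, of size at most $(1+2R/\xi)^N$. In particular, the projectors on $\C^D$ have an operator-norm $\xi$-net of size at most $(1+1/\xi)^{D^2}$.

Let $\Delta_i(M)$ be the $i$th leading principal minor of $M$, with $\Delta_0=1$. For $M>0$ the \emph{pivots} are $p_i(M)=\Delta_i(M)/\Delta_{i-1}(M)$. The pivot $p_i(M)$ is the minimum of $x^\dagger Mx$ over vectors with $x_i=1$ and $x_j=0$ for $j>i$. Hence
\begin{equation}\label{eq:pivot}
\lambda_{\min}(M)\le p_i(M)\le M_{ii},\qquad \prod_ip_i(M)=\det M .
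\end{equation}
For $0\le A\le I$ and $0<t<1$, scalar inequalities applied to the eigenvalues of $A$ give
\begin{align}
(I-tA)^{-1}&\le I+\tfrac{t}{1-t}A,& -\log\det(I-tA)&\le\tfrac t{1-t}\Tr A,\label{eq:minus}\\
(I+tA)^{-1}&\le I-\tfrac{t}{1+t}A,& \tfrac t{1+t}\Tr A\le\log\det(I+tA)&\le t\Tr A.\label{eq:plus}
\end{align}

\subsection{The Wasserstein distance}

We need two results from \cite[Proposition~2 and Theorem~2]{DMTL}. On $m$ qubits, for traceless Hermitian $X$ and any state $\omega$,
\begin{equation}\label{eq:marton}
\|X\|_{W_1}\le\frac m2\|X\|_1,\qquad \|\omega-\tau\|_{W_1}\le\sqrt{\frac m2D(\omega\|\tau)}.
\end{equation}
The second is the quantum Marton inequality. Our lower bounds use the normalized Hamming weight $J=\frac1m\sum_i\proj1_i$, for which $0\le J\le I$ and $\Tr J\tau=1/2$. If $\Tr_iX_i=0$, then $m\Tr JX_i=\Tr[(\proj1_i-\frac12I)X_i]$. Therefore
\begin{equation}\label{eq:hamming}
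\W(\sigma,\rho)\ge|\Tr J(\sigma-\rho)|.
\end{equation}

Once an integer $0\le k<m$ is fixed, a prime on a state denotes its partial trace over the first $k$ qubits. The next bound is standard (cf.\ \cite{DMTL}).

\begin{lemma}[Discarding qubits]\label{lem:discard}
For every state $\omega$ we have $\|\omega-2^{-k}I\otimes\omega'\|_{W_1}\le3k/4$. Consequently
\[
\|\sigma-\rho\|_{W_1}\le\tfrac32k+\|\sigma'-\rho'\|_{W_1},\qquad
\|\sigma-\tau\|_{W_1}\le\tfrac34k+\|\sigma'-\tau'\|_{W_1}.
\]
\end{lemma}
\begin{proof}
Replacing qubit $i$ by $I/2$ is the average of the four Pauli conjugations on that qubit. It changes a state by an operator with trace norm at most $3/2$ and with vanishing partial trace over $i$. This costs at most $3/4$ in \eqref{eq:W1}, and we do it $k$ times. The other claims follow from the triangle inequality and from $\|2^{-k}I\otimes X\|_{W_1}\le\|X\|_{W_1}$, which is immediate from \eqref{eq:W1}.
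\end{proof}

\begin{lemma}[Transporting flat operators]\label{lem:flat}
Let $\tau'$ be maximally mixed on at most $m$ qubits, and let $K\ge0$. If $Y\ge0$, $\Tr Y\le1$ and $\Tr(Y-K\tau')_+\le\eta$, then
\[
\|Y-(\Tr Y)\tau'\|_{W_1}\le\sqrt{\tfrac m2\log(K+1)}+m\eta .
\]
\end{lemma}
\begin{proof}
Write $Y=Y_1+Y_2$ with $Y_2=(Y-K\tau')_+$, so that $0\le Y_1\le K\tau'$. The first bound in \eqref{eq:marton} gives $\|Y_2-(\Tr Y_2)\tau'\|_{W_1}\le m\eta$. The state $\omega=Y_1+(1-\Tr Y_1)\tau'$ is at most $(K+1)\tau'$, so $D(\omega\|\tau')\le\log(K+1)$. Now apply Marton's inequality to $\omega-\tau'=Y_1-(\Tr Y_1)\tau'$.
\end{proof}

\subsection{Schur--Weyl duality}

The facts in this subsection are standard; see \cite{OW} and \cite[Chapter~7]{Stanley}. We have $(\C^d)^{\otimes n}\cong\bigoplus_\lambda\cP_\lambda\otimes\cQ_\lambda$, where $\lambda$ runs over partitions of $n$ with $\ell(\lambda)\le d$ rows. Let $\Pi_\lambda$ project onto a summand. On it, $X^{\otimes n}$ acts as $I\otimes q_\lambda(X)$. Thus $q_\lambda$ is multiplicative, and $0\le X\le Y$ implies $0\le q_\lambda(X)\le q_\lambda(Y)$. The characters $s_\lambda=\Tr q_\lambda$ satisfy
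\begin{equation}\label{eq:sum}
\sum_\lambda\dim\cP_\lambda\,s_\lambda(X)=(\Tr X)^n .
\end{equation}
If $X\ge0$ has decreasing eigenvalues $x_i$, then $s_\lambda(X)\ge\prod_ix_i^{\lambda_i}$, and $s_\lambda(X)>0$ exactly when $\ell(\lambda)\le\operatorname{rank}X$.

The expectation of $q_\lambda(X)$ in the highest-weight vector is $\Delta_\lambda(X):=\prod_i\Delta_i(X)^{\lambda_i-\lambda_{i+1}}$, with $\lambda_{d+1}=0$. For $X>0$ this equals $\prod_ip_i(X)^{\lambda_i}$. By Schur's lemma,
\begin{equation}\label{eq:orth}
\dim\cQ_\lambda\int\Delta_\lambda(U^\dagger XU)\,dU=s_\lambda(X).
\end{equation}
For a projector $P$ of rank $R$, the hook-content formula gives
\begin{equation}\label{eq:content}
\frac{s_\lambda(P)}{\dim\cQ_\lambda}=\prod_{(i,j)\in\lambda}\frac{R+j-i}{d+j-i}.
\end{equation}

\emph{Weak Schur sampling} is the measurement $\{\Pi_\lambda\}$. On $\rho^{\otimes n}$ it returns $\lambda$ with probability $\dim\cP_\lambda\,s_\lambda(\rho)$. This is the law of the RSK shape of a word of $n$ independent letters drawn from the spectrum of $\rho$. In that description, $\lambda_1$ is the length of a longest weakly increasing subsequence and $\ell(\lambda)$ is the length of a longest strictly decreasing one.

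\section{Quantum state tomography}\label{sec:tomo}

A protocol is a sequence of POVMs $E_n$ on $(\C^d)^{\otimes n}$ whose outcomes are states on $\C^d$. It is \emph{covariant} if $E_n(V\mathcal AV^\dagger)=V^{\otimes n}E_n(\mathcal A)V^{\dagger\otimes n}$ for all unitaries $V$ and Borel sets $\mathcal A$. The following protocols are covariant.

\begin{quote}
\textbf{Keyl's protocol.} Obtain $\lambda$ by weak Schur sampling. Measure $\cQ_\lambda$ with the rotated highest-weight projectors. The outcome $U$ has conditional law
\[
\frac{\dim\cQ_\lambda}{s_\lambda(\rho)}\,\Delta_\lambda(U^\dagger\rho U)\,dU .
\]
Return $\sigma=U\diag(\lambda/n)U^\dagger$.
\end{quote}

Let $\mu_r$ be the rank-$r$ Hilbert--Schmidt measure. It is the law of $GG^\dagger/\Tr GG^\dagger$ for a $d\times r$ matrix $G$ of independent standard complex Gaussians.

\begin{quote}
\textbf{Pretty good measurements with weight $\beta>0$.} Obtain $\lambda$ by weak Schur sampling. Set $r=d$ for the PGM and $r=\ell(\lambda)$ for WSHS. Measure $\cQ_\lambda$ with the POVM proportional to $q_\lambda(\sigma^\beta)\,d\mu_r(\sigma)$ and return the outcome. Its conditional law is
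\begin{equation}\label{eq:pgmlaw}
\frac{\dim\cQ_\lambda\ s_\lambda(\rho\sigma^\beta)}{s_\lambda(\rho)\int s_\lambda(\omega^\beta)\,d\mu_r(\omega)}\,d\mu_r(\sigma).
\end{equation}
\end{quote}
These are the Hilbert--Schmidt protocols of \cite[Section~5]{GMPW}. Unless a weight is mentioned, $\beta=1$.

\subsection{Sample complexity}

\begin{definition}\label{def:sample}
Let $\Prob^\T_{\rho,n}$ be the law of the output of $\T$ on $\rho^{\otimes n}$. Set
\begin{align*}
N_\T(\rho,\eps,\delta)&=\inf\{n\ge1:\Prob^\T_{\rho,n}[\W(\sigma,\rho)\ge\eps]\le\delta\},\\
N^\star_\T(\eps,\delta)&=\inf\{n\ge1:\Prob^\T_{\rho,n}[\W(\sigma,\rho)\ge\eps]\le\delta\text{ for all }\rho\}.
\end{align*}
\end{definition}

The first quantity is the one used in \cite{GMPW}. Clearly $N_\T(\rho,\eps,\delta)\le N^\star_\T(\eps,\delta)$.

\begin{lemma}[Dependence on the confidence]\label{lem:conf}
Let $0<\eps<1/2$, $0<\delta\le1/2$ and $\kappa=(1-2\eps)/(1+2\eps)$. Every protocol has $N^\star_\T(\eps,\delta)\ge L/\log(2/\kappa)$.
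\end{lemma}
\begin{proof}
Let $\rho_0=(\frac12+\eps)\proj{0^m}+(\frac12-\eps)\proj{1^m}$, and let $\rho_1$ have the two weights exchanged. By \eqref{eq:hamming}, the open $\eps$-balls around them are disjoint. Also $\rho_0^{\otimes n}\ge\kappa^n\rho_1^{\otimes n}$. If $n$ copies suffice for both states, the ball around $\rho_1$ gives $\delta\ge\kappa^n(1-\delta)\ge(\kappa/2)^n$.
\end{proof}

\subsection{A lower bound for covariant tomography protocols}\label{sec:cov}

A covariant protocol spreads the mass that it misplaces evenly, on average, over the kernel of $\rho$. This is costly when $\rho$ is supported on strings of low Hamming weight.

\begin{lemma}[Overlap with the support]\label{lem:overlap}
Let $P$ be a projector of rank $R$ and let $\rho=P/R$. For every covariant protocol,
\[
\E\Tr P\sigma\le\E\,\frac{R+\lambda_1}{d+\lambda_1},
\]
where $\lambda$ is obtained by weak Schur sampling from $\rho^{\otimes n}$. The right-hand side tends to zero if $R/d\to0$ and $n/(Rd)\to0$.
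\end{lemma}
\begin{proof}
Put $\Omega_n=\int(V\rho V^\dagger)^{\otimes n}dV=\sum_\lambda\omega_\lambda\Pi_\lambda$, where $\omega_\lambda=s_\lambda(\rho)/\dim\cQ_\lambda$. Put $M=\int E_n(d\sigma)\otimes\sigma$. Then $M\ge0$, and its partial trace over the last factor is $I$. By covariance, $\E\Tr\rho\sigma$ is unchanged when $\rho$ is conjugated by a unitary. Hence $\E\Tr P\sigma=R\Tr\Omega_{n+1}M$.

For a partition $\nu$ of $n+1$, the projectors $\Pi_\nu$ and $\Pi_\lambda\otimes I$ commute. By the branching rule, their product vanishes unless $\nu$ is $\lambda$ with one box $(i,j)$ added. In that case $-d<j-i\le\lambda_1$, and \eqref{eq:content} gives
\[
R\,\omega_\nu=\omega_\lambda\frac{R+j-i}{d+j-i}\le\omega_\lambda\frac{R+\lambda_1}{d+\lambda_1}.
\]
Thus $R\,\Omega_{n+1}\le\sum_\lambda\omega_\lambda\frac{R+\lambda_1}{d+\lambda_1}\Pi_\lambda\otimes I$. Taking the trace against $M$ proves the inequality.

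There are $\binom{k+R-1}{k}$ weakly increasing words of length $k$ on $R$ letters, so
\[
\Prob[\lambda_1\ge k]\le\binom nk\binom{k+R-1}{k}R^{-k}\le\Big(\frac{e^2n(k+R)}{k^2R}\Big)^k .
\]
For fixed $\xi\in(0,1)$ and $k=\lceil\xi d\rceil$, the base is at most $2e^2n/(\xi^2Rd)\to0$. So $\lambda_1/d\to0$ in probability. The last claim follows because the fraction in the statement is at most $1$.
\end{proof}

\begin{proposition}[Covariant lower bound]\label{prop:cov}
Fix $0<\eps<1/2$ and $\theta_+(\eps)<b<1$. For each $m$ there is a state $\rho$ such that $\Prob^\T_{\rho,n}[\W(\sigma,\rho)\ge\eps]\to1$ as $m\to\infty$, uniformly over covariant $\T$ and $n\le d^{2-b}$.
\end{proposition}
\begin{proof}
Choose $\eps_1\in(\eps,1/2)$ with $\theta_+(\eps_1)<b$. Let $P$ be the spectral projector of $J$ on $[0,\frac12-\eps_1]$. Its rank is
\[
R=\sum_{j\le(1/2-\eps_1)m}\binom mj=d^{\,1-\theta_+(\eps_1)+o(1)}.
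\]
Take $\rho=P/R$. Lemma~\ref{lem:overlap} gives $x:=\E\Tr P\sigma\to0$, uniformly in $\T$ and $n$. By covariance, $\E\sigma$ commutes with every unitary that commutes with $P$. Therefore
\[
\E\sigma=x\rho+(1-x)\frac{I-P}{d-R}\le x\rho+\frac d{d-R}\,\tau .
\]
Let $F=(\frac12I-J)_+$. The variance of $J$ in $\tau$ is $1/(4m)$, so $\Tr F\tau\le1/(2\sqrt m)$. It follows that $\E\Tr F\sigma\to0$. By \eqref{eq:hamming},
\[
\W(\sigma,\rho)\ge\Tr J\sigma-\big(\tfrac12-\eps_1\big)\ge\eps_1-\Tr F\sigma ,
\]
and Markov's inequality finishes the proof.
\end{proof}

\section{Deviation bounds for Keyl's protocol}\label{sec:keyl}

In this section $(\lambda,U)$ is the outcome of Keyl's protocol on $\rho^{\otimes n}$, and $\sigma$ is its estimate.

\subsection{Exponential moments}

For a positive definite matrix $B$, write $b_i=p_i(U^\dagger BU)$. We start from a form of the classical change of variables for generalized power functions (cf.\ \cite[Chapter~VII]{FK}). A proof is given in Appendix~\ref{app}.

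\begin{lemma}[Change of variables]\label{lem:cov}
In every dimension $d$, for $B>0$, $X\ge0$ and every partition $\lambda$ with at most $d$ rows,
\[
\dim\cQ_\lambda\int\Delta_\lambda(U^\dagger XU)\prod_{i=1}^db_i^{-(\lambda_i+d+1-2i)}\,dU=s_\lambda(B^{-1}X).
\]
\end{lemma}

When the rows of $\lambda$ are distinct, the shifts $d+1-2i$ are the debiasing correction of \cite{PSW}. For $n\ll d^2$ they are much larger than a typical $\lambda_i$, so simply discarding them is expensive. We show that the product can be cut off after any row. For $0\le k\le d$ let
\[
Z_k=(\det B)^k\prod_{i\le k}b_i^{-(\lambda_i+d+k+1-2i)}.
\]
Then $Z_0=1$, and by \eqref{eq:pivot} $Z_d$ is the product in Lemma~\ref{lem:cov}.

\begin{lemma}[Truncation]\label{lem:trunc}
If $\rho>0$ and $0<B\le I$, then for $0\le k\le d$,
\[
\E[Z_k\mid\lambda]\le\E[Z_d\mid\lambda]=\frac{s_\lambda(B^{-1}\rho)}{s_\lambda(\rho)}.
\]
\end{lemma}
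\begin{proof}
The equality is Lemma~\ref{lem:cov}. Let $k<d$ and $\nu=(\lambda_{k+1},\dots,\lambda_d)$. Since $\det B=\prod_ib_i$,
\begin{equation}\label{eq:ratio}
\frac{Z_d}{Z_k}=\prod_{j=1}^{d-k}b_{k+j}^{-(\nu_j+(d-k)+1-2j)}.
\end{equation}
For $M>0$, let $M_U$ be the Schur complement of the leading $k\times k$ block of $U^\dagger MU$. Replace $U$ by $U(I_k\oplus V)$ with $V\in\mathrm U(d-k)$. The first $k$ pivots of $U^\dagger MU$ do not change, and the remaining ones become the pivots of $V^\dagger M_UV$. In particular $Z_k$ does not change. Average over Haar-distributed $V$, and use \eqref{eq:ratio} and Lemma~\ref{lem:cov} in dimension $d-k$:
\[
\int\Delta_\lambda(U^\dagger\rho U)Z_d\,dU
=\int Z_k\prod_{i\le k}p_i(U^\dagger\rho U)^{\lambda_i}\ \frac{s_\nu\big((B_U)^{-1}\rho_U\big)}{s_\nu(I_{d-k})}\,dU .
\]
By \eqref{eq:orth}, the same averaging expresses $\int\Delta_\lambda(U^\dagger\rho U)Z_k\,dU$ as the right-hand side with $s_\nu(\rho_U)$ in the numerator. Finally $0<B_U\le I$, so $q_\nu((B_U)^{-1})\ge I$ and $s_\nu((B_U)^{-1}\rho_U)\ge s_\nu(\rho_U)$.
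\end{proof}

We now combine the truncations, with weights that depend on the observed diagram.

\begin{lemma}\label{lem:mix}
If $d$ is even, $\rho>0$ and $0<B\le I$, then
\[
\E\prod_{i=1}^db_i^{-\lambda_i}\le(\det B)^{-2n/d}\,(\Tr B^{-1}\rho)^n .
\]
\end{lemma}
\begin{proof}
Fix $\lambda$ and let $h=d/2$. Put $y_0=1$, $y_{d+1}=0$ and
\[
y_i=\min\Big\{1,\frac{(\lambda_i-\lambda_h)_+}{h}\Big\},\qquad1\le i\le d .
\]
The numbers $\pi_k=y_k-y_{k+1}$, $0\le k\le d$, form a probability vector with mean $Y=\sum_{i\ge1}y_i$. We have
\begin{equation}\label{eq:cost}
\lambda_h+Y\le\lambda_h+\frac1h\sum_{i\le h}(\lambda_i-\lambda_h)\le\frac{2n}d .
\end{equation}
Moreover $\prod_kZ_k^{\pi_k}=(\det B)^Y\prod_ib_i^{-e_i}$, where
\[
e_i=\sum_{k\ge i}\pi_k(\lambda_i+d+k+1-2i)\ge y_i(\lambda_i+d+1-i)\ge(\lambda_i-\lambda_h)_+ .
\]
The last inequality is clear if $i>h$ or $y_i=1$. Otherwise it follows from $d+1-i\ge h$. Since every $b_i\le1$, \eqref{eq:cost} and the weighted AM--GM inequality give
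\[
\prod_ib_i^{-\lambda_i}\le\prod_ib_i^{-\lambda_h-e_i}
=(\det B)^{-\lambda_h-Y}\prod_kZ_k^{\pi_k}
\le(\det B)^{-2n/d}\sum_k\pi_kZ_k .
\]
Take the expectation given $\lambda$ using Lemma~\ref{lem:trunc}, and then sum over $\lambda$ using \eqref{eq:sum}.
\end{proof}

\begin{theorem}[Deviation bounds]\label{thm:dev}
Let $d$ be even. For every state $\rho$, every $n\ge1$, every $0\le A\le I$ and every $\eta>0$,
\begin{align}
\Prob\big[\Tr A(\sigma-\rho)\ge2\Tr A\tau+\eta\big]&\le e^{-n\eta^2/4},\label{eq:up}\\
\Prob\big[\Tr A(\rho-\sigma)\ge\tfrac{d^2}n\Tr A\tau+\eta\big]&\le e^{-n\eta^2/4}.\label{eq:down}
\end{align}
\end{theorem}
\begin{proof}
We may assume $\eta\le1$. Let $t=\eta/2$ and $a_i=(U^\dagger AU)_{ii}$, so that $n\Tr A\sigma=\sum_i\lambda_ia_i$. We prove two moment bounds for $\rho>0$. They extend to all states by continuity.

First take $B=I-tA$. By \eqref{eq:pivot}, $b_i\le e^{-ta_i}$. With $z=\Tr A(\rho+2\tau)$, Lemma~\ref{lem:mix} and \eqref{eq:minus} give
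\[
\E\,e^{tn\Tr A\sigma}\le\exp\Big(\frac{ntz}{1-t}\Big).
\]
The event in \eqref{eq:up} is empty unless $z\le1-\eta\le1-t$. In that case Markov's inequality bounds its probability by $\exp(-nt\eta+nt^2z/(1-t))\le e^{-n\eta^2/4}$.

Next take $B=I+tA$. Now $1\le b_i\le e^{ta_i}$, so
\[
e^{-tn\Tr A\sigma}\le\prod_ib_i^{-\lambda_i}=Z_d\prod_ib_i^{\,d+1-2i}\le(\det B)^dZ_d .
\]
By Lemma~\ref{lem:cov} and \eqref{eq:sum}, $\E Z_d=(\Tr B^{-1}\rho)^n$. Hence \eqref{eq:plus} gives
\[
\E\,e^{-tn\Tr A\sigma}\le\exp\Big(td\Tr A-\frac{nt}{1+t}\Tr A\rho\Big)\le\exp\big(td^2\Tr A\tau-nt\Tr A\rho+nt^2\big).
\]
Markov's inequality now yields \eqref{eq:down}.
\end{proof}

\subsection{The Wasserstein error}

Recall the function $g$ from \eqref{eq:theta}.

\begin{theorem}[Keyl upper bound]\label{thm:keyl}
Let $d=2^m$, $\theta\ge0$, $n\ge d^{2-\theta}$ and $0<\delta<1$. For every state $\rho$, with probability at least $1-\delta$,
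\[
\W(\sigma,\rho)<g(\theta)+\frac8{\sqrt m}+4\sqrt{\frac{\log(2/\delta)}n}.
\]
\end{theorem}
\begin{proof}
Since $\W\le1$, we may assume $m\ge64$. Put $K=d^\theta\ge d^2/n$ and $k=\lceil\theta m/2+\log_2m\rceil$. As $1+\log_2m\le\frac78\sqrt m$,
\begin{equation}\label{eq:k}
\frac{3k}{2m}\le\frac{3\theta}4+\frac{21}{16\sqrt m}.
\end{equation}
If $k\ge m$, this shows that the claimed bound exceeds $1$. So assume $k<m$, and discard $k$ qubits. The remaining dimension $D=d/2^k$ satisfies $D^2\le n/m^2$. Let $X=\sigma'-\rho'$.

Take a $1/m$-net of the projectors on $\C^D$ of size at most $(m+1)^{D^2}$. Apply Theorem~\ref{thm:dev} to $I\otimes P$ for each $P$ in the net. With probability at least $1-\delta$, all these $P$ satisfy
\[
\Tr P(X-2\tau')\le\eta_0,\qquad\Tr P(-X-K\tau')\le\eta_0,\qquad
\eta_0:=2\sqrt{\frac{D^2\log(m+1)+\log(2/\delta)}n}.
\]
Two projectors at distance at most $1/m<1$ have the same rank, and so the same trace against $\tau'$. Their traces against $X$ differ by at most $2/m$. Maximizing over all projectors, we obtain
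\[
\Tr(X_+-2\tau')_+\le\eta,\qquad\Tr(X_--K\tau')_+\le\eta,
\]
where
\[
\eta:=\eta_0+\frac2m\le\frac{9}{4\sqrt m}+2\sqrt{\frac{\log(2/\delta)}n}.
\]
The operators $X_+$ and $X_-$ have the same trace, which is at most $1$. Apply Lemma~\ref{lem:flat} to each of them, and then Lemma~\ref{lem:discard}:
\[
\W(\sigma,\rho)\le\frac{3k}{2m}+\sqrt{\frac{\log3}{2m}}+\sqrt{\frac{\log(K+1)}{2m}}+2\eta .
\]
Now use \eqref{eq:k} and $\log(K+1)\le(\theta m+1)\log2$. The terms in $\theta$ add up to $g(\theta)$. The coefficient of $m^{-1/2}$ is at most $\frac{21}{16}+\sqrt{(\log3)/2}+\sqrt{(\log2)/2}+\frac92<8$.
\end{proof}

\section{Deviation bounds for pretty good measurements}\label{sec:pgm}

We treat the PGM and WSHS together. All that matters is that the rank $r$ is a function of $\lambda$ with $\ell(\lambda)\le r\le d$.

\begin{lemma}[Shrinkage towards $\tau$]\label{lem:pgm}
Let $\beta=1$. For every $B>0$,
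\begin{equation}\label{eq:pgmid}
\E\big[(\det B)^r(\Tr B\sigma)^{-(n+dr)}\big]=(\Tr B^{-1}\rho)^n .
\end{equation}
Let $0\le A\le I$, $0<t<1$, $u>0$ and $w=dr/(n+dr)$. With probability at least $1-e^{-u}$,
\begin{equation}\label{eq:shrink}
\Tr A(\sigma-\rho)\ge w\Tr A(\tau-\rho)-t-\frac u{t(n+d)}.
\end{equation}
\end{lemma}
\begin{proof}
Fix $\lambda$. Polar coordinates on $\C^{d\times r}$ give
\[
\mathcal I(\rho,B):=\int s_\lambda(\rho GG^\dagger)e^{-\Tr BGG^\dagger}dG
=c\int s_\lambda(\rho\sigma)(\Tr B\sigma)^{-(n+dr)}d\mu_r(\sigma),
\]
with $c$ independent of $\rho$ and $B$. The substitution $G\mapsto B^{-1/2}G$ gives $\mathcal I(\rho,B)=(\det B)^{-r}\mathcal I(B^{-1/2}\rho B^{-1/2},I)$. By Schur's lemma, $\mathcal I(X,I)$ is a constant multiple of $s_\lambda(X)$. The conditional expectation of the variable in \eqref{eq:pgmid} is therefore $s_\lambda(B^{-1}\rho)/s_\lambda(\rho)$. The numerator vanishes whenever the denominator does, so \eqref{eq:sum} proves \eqref{eq:pgmid}.

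Take $B=I+tA$. By Markov's inequality and \eqref{eq:plus}, with probability at least $1-e^{-u}$,
\[
(n+dr)\,t\Tr A\sigma\ge(n+dr)\log\Tr B\sigma\ge\frac t{1+t}\big(dr\Tr A\tau+n\Tr A\rho\big)-u .
\]
Divide by $t(n+dr)$, and use $x/(1+t)\ge x-t$ for $0\le x\le1$.
\end{proof}

The next bound holds even in trace distance, and for the PGM it is contained in \cite{PSTW}. We include the proof to cover both protocols.

\begin{proposition}[PGM upper bound]\label{prop:pgmup}
For $0<\eps<1$ and $\T\in\{\PGM,\WSHS\}$, we have $N^\star_\T(\eps,\delta)\le\lceil64(2d^2+L)/\eps^2\rceil$.
\end{proposition}
\begin{proof}
Apply \eqref{eq:shrink} with $t=\eps/8$ and $u=2d^2+L$ to a $1/4$-net of projectors of size at most $5^{d^2}$. For $n\ge64u/\eps^2$ we have $w\le\eps/8$. So with probability at least $1-\delta$, every $P$ in the net has $\Tr P(\rho-\sigma)\le3\eps/8$. Then $\frac12\|\rho-\sigma\|_1\le\frac38\eps+\frac14\|\rho-\sigma\|_1$, and \eqref{eq:marton} gives $\W(\sigma,\rho)\le3\eps/4$.
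\end{proof}

For the lower bound, the maximally mixed part of the state \eqref{eq:hard} forces the rank $r$ to be large.

\begin{lemma}[Number of rows]\label{lem:rows}
Let $0<\gamma<1$ and $1\le n\le d^2$. Weak Schur sampling from $\rho_\gamma^{\otimes n}$ gives $\ell(\lambda)\ge\sqrt{\gamma n}/16$ with probability at least $3/4$.
\end{lemma}
\begin{proof}
Let $s=\lfloor\sqrt{\gamma n}/4\rfloor$. If $s=0$, the claim follows from $\ell(\lambda)\ge1$. Otherwise $\sqrt{\gamma n}/8\le s\le\min\{n,d\}$. In the RSK description, choose $s$ disjoint intervals of positions, each of length at least $n/(2s)$, and list them in increasing order. Choose $s$ disjoint intervals of letters, each of length at least $d/(2s)$, and list them in decreasing order. Call $j$ \emph{good} if the $j$th interval of positions contains a letter from the $j$th interval of letters.

Every letter has probability at least $\gamma/d$, so $j$ fails to be good with probability at most $\exp(-\gamma n/(4s^2))\le e^{-4}$. By Markov's inequality, at least $s/2$ indices are good with probability at least $1-2e^{-4}$. One letter for each good index gives a strictly decreasing subsequence.
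\end{proof}

\begin{proposition}[PGM lower bound]\label{prop:pgmlow}
Let $0<\eps<1/2$, $\gamma=\frac12-\eps$, $d\ge128/\gamma^2$ and $0<\delta\le1/2$. For $\T\in\{\PGM,\WSHS\}$,
\[
N_\T(\rho_\gamma,\eps,\delta)>\frac{\gamma^3d^2}{1024}.
\]
For the version of either protocol with weight $\beta>0$,
\[
N_\T(\rho_\gamma,\eps,\delta)>\frac{\gamma^5d^2}{\big(256(1+3\beta)\log d\big)^2}.
\]
\end{proposition}
\begin{proof}
Let $n$ be at most the stated bound, so that $n\le d^2$. By Lemma~\ref{lem:rows}, the event $\mathcal E=\{r\ge\sqrt{\gamma n}/16\}$ has probability at least $3/4$.

For the first claim, on $\mathcal E$ we have $1-w\le n/(dr)\le16\sqrt{n/\gamma}/d\le\gamma/2$. Apply \eqref{eq:shrink} with $A=J$, $t=\gamma/8$ and $u=2$, noting that $\Tr J\rho_\gamma=\gamma/2$. With probability at least $\frac34-e^{-2}>\frac12$,
\[
\W(\sigma,\rho_\gamma)\ge\Big(1-\frac\gamma2\Big)\frac{1-\gamma}2-\frac\gamma8-\frac{16}{\gamma d}\ge\frac12-\gamma=\eps .
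\]

For the second claim we compare the output with the prior. Let $\omega\sim\mu_r$ have nonzero eigenvalues $x_1\ge\dots\ge x_r$. Their product is $\det(G^\dagger G)/(\Tr G^\dagger G)^r$. By Gram--Schmidt, $\det(G^\dagger G)$ is a product of $r$ Gamma variables of shape at least $1$, and each of these has expected logarithm greater than $-\log2$. Also $\E\log\Tr G^\dagger G\le\log(dr)$. Thus $\E\frac1r\sum_i\log x_i\ge-3\log d$. By Chebyshev's sum inequality and Jensen's inequality,
\[
\int s_\lambda(\omega^\beta)\,d\mu_r\ge\E\prod_{i\le r}x_i^{\beta\lambda_i}\ge\E\prod_{i\le r}x_i^{\beta n/r}\ge d^{-3\beta n}.
\]
Since $s_\lambda(\rho\sigma^\beta)\le s_\lambda(\rho)$ and $\dim\cQ_\lambda\le d^n$, the density in \eqref{eq:pgmlaw} is at most $d^{(1+3\beta)n}$.

The computation in Lemma~\ref{lem:pgm} with the empty partition gives $\int(\Tr B\sigma)^{-dr}d\mu_r=(\det B)^{-r}$. Take $B=I+tJ$ with $t=\gamma/2$. Markov's inequality and \eqref{eq:plus} yield
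\[
\mu_r\big[\Tr J\sigma\le\tfrac12-t\big]\le\exp\Big(dr\Big[t\big(\tfrac12-t\big)-\frac t{2(1+t)}\Big]\Big)\le e^{-dr\gamma^2/8}.
\]
By \eqref{eq:hamming}, $\W(\sigma,\rho_\gamma)<\eps$ forces $\Tr J\sigma<\frac12-t$. On $\mathcal E$, the bound on $n$ gives $(1+3\beta)n\log d\le dr\gamma^2/16$. So on $\mathcal E$ the conditional success probability is at most $e^{-d\gamma^2/16}\le e^{-8}$. The total success probability is at most $\frac14+e^{-8}<\frac12$.
\end{proof}

\section{Separation of sample complexity in Wasserstein distance}\label{sec:sep}

\subsection{The worst case}

\begin{proof}[Proof of Theorem~\ref{thm:worst}]
Part (i) follows from Propositions~\ref{prop:pgmup} and~\ref{prop:pgmlow} and Lemma~\ref{lem:conf}. Part (iii) follows from Proposition~\ref{prop:cov} and Lemma~\ref{lem:conf}.

For (ii), put $\xi=\eps-g(a)>0$ and let $m\ge256/\xi^2$. If
\[
n\ge\max\{d^{2-a},\ 64\,\xi^{-2}\log(2/\delta)\},
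\]
then Theorem~\ref{thm:keyl} with $\theta=a$ gives $\W(\sigma,\rho)<\eps$ with probability at least $1-\delta$, for every $\rho$. Finally, $\log(2/\delta)\le2L$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sep}]
Here $L$ is fixed. Letting $a\uparrow\theta_-(\eps)$ and $b\downarrow\theta_+(\eps)$ in Theorem~\ref{thm:worst} gives
\[
d^{\,2-\theta_+(\eps)-o(1)}\le N^\star_{\Keyl}(\eps,\delta)\le d^{\,2-\theta_-(\eps)+o(1)},
\]
while $N^\star_{\PGM}(\eps,\delta)=\Theta(d^2)$. This proves the two-sided bound. For the remaining claims, $N_{\Keyl}(\rho_\gamma,\eps,\delta)\le N^\star_{\Keyl}(\eps,\delta)$. For each of the pretty good measurements in the statement, Proposition~\ref{prop:pgmlow} gives $N^\star_\T(\eps,\delta)\ge N_\T(\rho_\gamma,\eps,\delta)\ge d^{2-o(1)}$.
\end{proof}

\begin{remark}
Covariance cannot be dropped from Theorem~\ref{thm:worst}(iii). Discard $\lfloor\eps m\rfloor$ qubits, learn the rest to accuracy $\eps/4$, and report the discarded qubits as maximally mixed. By Lemma~\ref{lem:discard} and Proposition~\ref{prop:pgmup}, this succeeds with $O((d^{2-2\eps}+L)/\eps^2)$ copies, and $2\eps>\theta_+(\eps)$ by strict convexity of $\theta_+$. We do not determine the exact exponent for Keyl's protocol within the interval $[2-\theta_+(\eps),2-\theta_-(\eps)]$.
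\end{remark}

\subsection{The maximally mixed state}

Let $0<\eps\le1/16$, and write $f_\T(n)=\Prob^\T_{\tau,n}[\W(\sigma,\tau)\ge\eps]$ and $\Lambda=8d^{2-2\eps/3}$.

\begin{lemma}[Upper bounds at $\tau$]\label{lem:tauup}
For every $n\ge1$, $f_{\Keyl}(n)\le\exp(\Lambda-nm\eps^2/2)$. If $\eps m\ge1$, then also $f_{\PGM}(n)\le\exp(\Lambda-\eps(n+d^2)/8)$.
\end{lemma}
\begin{proof}
Discard $k=\lfloor\eps m/3\rfloor$ qubits, which leaves dimension $D\le2d^{1-\eps/3}$. Take a $1/3$-net of the unit ball of the norm dual to $\|\cdot\|_{W_1}$, on traceless Hermitian operators on $\C^D$. It has at most $7^{D^2}\le e^\Lambda$ elements. If $\W(\sigma,\tau)\ge\eps$, then $\|\sigma'-\tau'\|_{W_1}\ge3\eps m/4$ by Lemma~\ref{lem:discard}. Hence some $H$ in the net, extended by the identity, has
\begin{equation}\label{eq:event}
\Tr H\sigma\ge\eps m/2 .
\end{equation}
It remains to bound the probability of \eqref{eq:event} for a fixed $H$. By \eqref{eq:marton} we have $\|H\|\le m$, and the Gibbs variational principle gives
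\begin{equation}\label{eq:gibbs}
\log\Tr\tau e^{tH}=\max_\omega\{t\Tr H\omega-D(\omega\|\tau')\}\le\max_{x\ge0}\Big\{|t|x-\frac{2x^2}m\Big\}=\frac{mt^2}8,
\end{equation}
where $\omega$ ranges over states on $\C^D$. Expanding at $t=0$ shows that $\Tr\tau H^2\le m/4$.

Consider Keyl's protocol. On $\tau^{\otimes n}$, the unitary $U$ is Haar distributed and independent of $\lambda$, and $\lambda$ has probability $d^{-n}\dim\cP_\lambda\dim\cQ_\lambda$. For Hermitian $Y$, Jensen's inequality in the $j$th exterior power gives $\Delta_j(e^Y)\ge\exp(Y_{11}+\dots+Y_{jj})$. By \eqref{eq:orth}, \eqref{eq:sum} and \eqref{eq:gibbs},
\[
\E\,e^{nt\Tr H\sigma}\le\E\,\Delta_\lambda(U^\dagger e^{tH}U)=(\Tr\tau e^{tH})^n\le e^{nmt^2/8}.
\]
With $t=2\eps$, the event \eqref{eq:event} has probability at most $e^{-nm\eps^2/2}$.

For the PGM take $B=I-H/(2m)$. Since $(1-x)^{-1}\le1+x+2x^2$ for $|x|\le1/2$, we have $\Tr\tau B^{-1}\le1+1/(8m)$. By \eqref{eq:pgmid} and the AM--GM inequality,
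\[
\E(\Tr B\sigma)^{-(n+d^2)}=(\det B)^{-d}(\Tr\tau B^{-1})^n\le\Big(1+\frac1{8m}\Big)^{n+d^2}.
\]
On \eqref{eq:event} we have $\Tr B\sigma\le1-\eps/4$. If $\eps m\ge1$, its probability is therefore at most $e^{-\eps(n+d^2)/8}$.
\end{proof}

\begin{lemma}[PGM lower bound at $\tau$]\label{lem:taulow}
For every $n\ge1$, $f_{\PGM}(n)\ge\frac12(1-2\eps)^{n+d^2}$.
\end{lemma}
\begin{proof}
We use the purified description of the PGM from \cite[Appendix~A]{PSTW}, as in \cite[Section~6]{GMPW}. Let $\Phi=d^{-1/2}\sum_j|jj\rangle$. On $\tau^{\otimes n}$, the output is distributed as the first marginal of a unit vector $v\in\C^d\otimes\C^d$ whose density on the sphere is proportional to $|\langle\Phi,v\rangle|^{2n}$. Write $v=z/\|z\|$, where $z$ has density proportional to $|\langle\Phi,z\rangle|^{2n}e^{-\|z\|^2}$.

The vectors $|0^m,1^m\rangle$ and $|1^m,0^m\rangle$ are orthogonal to $\Phi$. They are eigenvectors of $H=(\frac12I-J)\otimes I$ with eigenvalues $\frac12$ and $-\frac12$. Let $X_1,X_2$ be the squared moduli of the corresponding coordinates of $z$, and let $z_0$ be the remaining component. These three are independent, $X_1$ and $X_2$ are standard exponentials, and $\|z_0\|^2$ is Gamma distributed with shape $n+d^2-2$. We have
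\[
\tfrac12-\Tr J\sigma=\frac{\frac12(X_1-X_2)+\langle z_0,Hz_0\rangle}{\|z\|^2}.
\]
The sign of $X_1-X_2$ and the variables $|X_1-X_2|$ and $2\min\{X_1,X_2\}$ are independent, and the last two are standard exponentials. Hence $Y=|X_1-X_2|/\|z\|^2$ has law $\mathrm{Beta}(1,n+d^2-1)$, and the sign is a fair coin independent of $(Y,z_0)$. Given $(Y,z_0)$, with probability at least $1/2$ the two terms in the numerator do not have opposite signs. In that case $\W(\sigma,\tau)\ge Y/2$ by \eqref{eq:hamming}. Finally, $\Prob[Y\ge2\eps]=(1-2\eps)^{n+d^2-1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tau}]
We abbreviate $N_\T=N_\T(\tau,\eps,\delta)$.

\emph{Part (i).} The hypothesis gives $L\ge\Lambda\ge8d\ge16$ and $d^2\le L/(8\eps)$. By Lemma~\ref{lem:tauup},
\[
N_{\Keyl}\le\Big\lceil\frac{4L}{m\eps^2}\Big\rceil\le\frac{5L}{m\eps^2}.
\]
Since $-\log(1-2\eps)\le16\eps/7$, Lemma~\ref{lem:taulow} gives
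\[
N_{\PGM}\ge\frac{7(L-\log2)}{16\eps}-d^2\ge\Big(\frac7{16}\cdot\frac{15}{16}-\frac18\Big)\frac L\eps\ge\frac L{4\eps}.
\]
Thus $\mathcal R\ge\eps m/20\ge\eps\log d/14$.

\emph{Part (ii).} Below, $m$ is large in terms of $\eps$ only. Then $\eps m\ge1$ and $\Lambda\le\eps d^2/16$, so Lemma~\ref{lem:tauup} gives
\[
f_{\PGM}(n)\le\exp(-\eps d^2/16-\eps n/8).
\]
If $L\le\eps d^2/16$, then $N_{\PGM}=1$ and $\mathcal R\le1\le700\,\eps\log d$. Suppose now that $L>\eps d^2/16$. The same display gives $N_{\PGM}\le9L/\eps$.

Let $n$ satisfy $f_{\Keyl}(n)\le e^{-L}$. With probability at least $d^{-n}$ the diagram has one row, and then $\sigma$ is a Haar-random pure state. Its squared overlap with $|0^m\rangle$ is at least $3/4$ with probability $4^{1-d}$, and in that case $\W(\sigma,\tau)\ge1/4$ by \eqref{eq:hamming}. So $n\log d+d\log4\ge L$, which gives $n\ge\eps d^2/(32\log d)$.

Let $\zeta=\diag(\frac12+2\eps,\frac12-2\eps)^{\otimes m}$. Then $\W(\zeta,\tau)\ge2\eps$ and $D(\zeta\|\tau)\le16m\eps^2$. The lower bound on $n$ allows us to apply Theorem~\ref{thm:keyl} with $\theta=\theta_-(\eps)/2$. It shows that on $\zeta^{\otimes n}$ we have $\W(\sigma,\zeta)<\eps$ with probability at least $1/2$. The event $\{\W(\sigma,\tau)\ge\eps\}$ thus has probability at least $1/2$ under $\zeta$ and at most $e^{-L}$ under $\tau$. By data processing,
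\[
16\,nm\eps^2\ge nD(\zeta\|\tau)\ge\frac L2-\log2\ge\frac L3 .
\]
Hence $N_{\Keyl}\ge L/(48m\eps^2)$ and $\mathcal R\le432\,\eps m\le700\,\eps\log d$.
\end{proof}

\appendix

\section{The change-of-variables formula}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:cov}]
Consider the integral over complex $d\times d$ matrices
\[
\mathcal G(X,B)=\int\Delta_\lambda(G^\dagger XG)\,e^{-\Tr G^\dagger BG}\,dG .
\]
Write $G=UR$, with $U$ unitary and $R$ upper triangular with positive diagonal. In these coordinates, Lebesgue measure is a constant times $\prod_iR_{ii}^{2(d-i)+1}\,dR\,dU$. Since $R$ is triangular,
\[
\Delta_\lambda(G^\dagger XG)=\Delta_\lambda(U^\dagger XU)\prod_iR_{ii}^{2\lambda_i}.
\]
For fixed $U$, let $U^\dagger BU=T^\dagger T$ be the Cholesky factorization with $T$ upper triangular. Then $T_{ii}^2=b_i$ and $\Tr G^\dagger BG=\|TR\|_2^2$. The map $R\mapsto TR$ has real Jacobian $\prod_iT_{ii}^{2(d-i)+1}$. Integrating over $R$ therefore gives
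\[
\mathcal G(X,B)=c_\lambda\int\Delta_\lambda(U^\dagger XU)\prod_ib_i^{-(\lambda_i+2d+1-2i)}\,dU,
\]
with $c_\lambda>0$ independent of $X$ and $B$. For $B=I$ this equals $c_\lambda s_\lambda(X)/\dim\cQ_\lambda$, by \eqref{eq:orth}. The substitution $G\mapsto B^{-1/2}G$ then gives
\[
\mathcal G(X,B)=(\det B)^{-d}\,\mathcal G(B^{-1/2}XB^{-1/2},I)=c_\lambda(\det B)^{-d}\,\frac{s_\lambda(B^{-1}X)}{\dim\cQ_\lambda}.
\]
Compare the two expressions and use $\det B=\prod_ib_i$.
\end{proof}

\end{document}
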